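# Which Markov random fields are non-causal autoregressions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-causal random fields are defined by a local equation with i.i.d. innovations, and Markov random fields by local conditional laws. We compare the two notions on a finite alphabet. Every finite-range Gibbs measure on $\mathbb Z^\kappa$, at any positive temperature, is exactly the law of a solution of such an equation. If the solution is required to be unique, however, the normalized partition function per site must be algebraic over the conditional probabilities of the field. Thus the Ising model always solves a non-causal equation, but for $\kappa\ge2$ and almost every temperature and magnetic field, it is the unique solution of none. In the plane, this also holds in zero field whenever $e^{2\beta}$ is transcendental.

**Keywords:** non-causal random fields, Gibbs measures, Ising model, coupling, semialgebraic sets.

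## 1. Introduction

Dependent data are often analyzed by expressing them through independent noise. For time series, this costs no generality: a Markov chain of order $i$ can always be written as
$$X_t=F(X_{t-1},\dots,X_{t-i},\varepsilon_t)$$
with i.i.d. innovations $\varepsilon_t$.

Images and spatial data have no preferred order, and two extensions of Markov chains are available for them. A *Markov random field* prescribes the conditional law of each site given the others. A *non-causal random field*, in the sense of Doukhan and Truquet [6], solves
$$X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad t\in\mathbb Z^\kappa,\tag{1.1}$$
for a finite set $\mathcal B\subset\mathbb Z^\kappa\setminus\{0\}$ and i.i.d. $\varepsilon_t$.

Garnier and Langhendries [9] study concentration for (1.1). They present the Ising model as a special case, with $F$ drawing a spin from its conditional law. But the neighbors of $t$ may themselves depend on $\varepsilon_t$, and this choice of $F$ does not give the Ising model (Remark 3.1). We ask whether another choice does, and more generally which Markov random fields solve (1.1).

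### 1.1. Our contribution

The answer depends on whether the equation has to determine its solution.

Without this requirement, every finite-range Gibbs measure solves an equation (1.1). The representation is exact, $\mathcal B$ is finite, and $F$ is the same at all sites. No mixing is assumed, so critical points and coexisting phases are included.

With this requirement, there is an arithmetic obstruction, valid for all $\mathcal B$, all $F$ and all laws of innovations. It is automatically satisfied when $\kappa=1$, and it excludes almost every Ising model when $\kappa\ge2$.

### 1.2. Outline of the paper

Section 2 sets up the model. Section 3 states the results, compares them with earlier work and applies them to the Ising model. Section 4 constructs the equation and a relaxed version of it, which Section 5 solves. Section 6 proves the obstruction. Two proofs are deferred to the appendices.

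## 2. Model

### 2.1. Some definitions and notations

**Lattice.** Distances on $\mathbb Z^\kappa$ are taken in the sup norm. We set $\mathcal V_r=\{t:|t|\le r\}$ and $\mathcal B_r=\mathcal V_r\setminus\{0\}$. The letter $Q$ always denotes a cube.

**Patterns.** The alphabet $\mathcal X$ is finite, with $a\ge2$ elements. A *pattern* on $\Lambda$ is an element of $\mathcal X^\Lambda$, and $(\theta_tx)_s=x_{t+s}$. A function $\phi$ on $\mathcal X^{\mathcal V_r}$ is applied to larger patterns by restriction, and $S_\Lambda\phi(x)=\sum_{t\in\Lambda}\phi(\theta_tx)$. All error terms are uniform in $x$.

**Tables.** We may enlarge $\mathcal B$ to some $\mathcal B_R$. We identify $\varepsilon_t$ with the map $F(\cdot,\varepsilon_t):\mathcal X^{\mathcal B_R}\to\mathcal X$, and call such a map a *table*. An *equation* is thus a radius $R$ together with a law $\pi$ on the finite set of tables. The graph of a table $f$ and the kernel of $\pi$ are
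$$G_f=\{w\in\mathcal X^{\mathcal V_R}:w_0=f(w_{\mathcal B_R})\},\qquad q_\pi(w)=\pi(f:w\in G_f).$$

### 2.2. Local non-causal relations

A law $\nu$ on $\mathcal X^{\mathbb Z^\kappa}$ *solves* the equation if some coupling of $X\sim\nu$ and $\varepsilon\sim\pi^{\otimes\mathbb Z^\kappa}$ satisfies (1.1) almost surely. In that case, independence of the tables gives
$$\nu(X=x\text{ on }Q+\mathcal V_R)\le\prod_{t\in Q}q_\pi(\theta_tx).\tag{2.1}$$

#### 2.2.1. Uniqueness hypotheses

**Uniqueness $(\mathbf U)$.** *For almost every $\varepsilon$, at most one configuration satisfies (1.1).*

**Local uniqueness $(\mathbf U_{\rm loc})$.** *For almost every $\varepsilon$, two configurations that satisfy (1.1) and agree outside a finite set are equal.*

The second hypothesis is weaker than the first.

#### 2.2.2. Examples

*Contracting equations.* Suppose that $\mathcal X$ lies in a normed space and that $\|f(y)-f(y')\|\le\rho\max_s\|y_s-y'_s\|$ for every table $f$ in the support of $\pi$, with $\rho<1$. Then $(\mathbf U)$ holds.

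*Causal equations.* If the tables only read sites that precede $0$ in lexicographic order, then $(\mathbf U_{\rm loc})$ holds, since two solutions cannot have a first site of disagreement.

### 2.3. Fields of interest

A *potential* is a function $\phi:\mathcal X^{\mathcal V_r}\to\mathbb R$, with $r\ge1$. For finite $\Lambda$, let $\gamma^\phi_\Lambda(x)$ be proportional to $\exp S_{\Lambda+\mathcal V_r}\phi(x)$ and normalized to sum to one over $x_\Lambda$. A *Gibbs measure* for $\phi$ is a law under which $\gamma_\Lambda^\phi$ is the conditional law of $X_\Lambda$ given $X_{\Lambda^c}$, for every finite $\Lambda$. These are the Markov random fields with positive, translation-invariant conditional probabilities.

We use three standard facts [10].

- **(G1)** The function $\gamma^\phi_\Lambda$ depends only on the sites of $\Lambda+\mathcal V_{2r}$. It is at least $e^{-c_1|\Lambda|}$, where $c_1$ depends only on $a,r,\kappa$ and a bound on $\|\phi\|_\infty$. All the $\gamma_\Lambda^\phi$ are determined by $\gamma^\phi_{\{0\}}$.
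- **(G2)** The pressure $p(\phi)=\lim|Q|^{-1}\log\sum_{x\in\mathcal X^{Q+\mathcal V_r}}e^{S_Q\phi(x)}$ exists. For every Gibbs measure $\nu$, both $\log\gamma_Q^\phi(x)$ and $\log\nu(X_Q=x_Q)$ equal $S_Q\phi(x)-p(\phi)|Q|+o(|Q|)$.
- **(G3)** The pressure is the maximum of $\mathrm{ent}(\mu)+\int\phi\,d\mu$ over stationary laws $\mu$, where $\mathrm{ent}$ is the entropy per site. The maximizers are exactly the stationary Gibbs measures.

We call $\phi$ *non-trivial* if $\gamma^\phi_{\{0\}}(x)$ depends on some $x_s$ with $s\ne0$. A trivial potential has a single Gibbs measure, which is i.i.d. and solves an equation with constant tables.

Finally, fix a symbol $1\in\mathcal X$, write $\mathbf 1$ for the constant configuration, and put
$$\lambda(\phi)=e^{\phi(\mathbf 1)-p(\phi)}=\lim\gamma_Q^\phi(\mathbf 1)^{1/|Q|}.\tag{2.2}$$
This is the inverse of the normalized partition function per site. It depends only on $\gamma^\phi_{\{0\}}$.

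## 3. Main Results

### 3.1. The one-dimensional case

When $\kappa=1$, a Gibbs measure is a Markov chain of order $2r$ with positive transitions. It solves a causal equation whose table is constant with positive probability. Runs of $2r$ constant tables then occur arbitrarily far in the past, so $(\mathbf U)$ holds.

### 3.2. Representation of Markov random fields

The existence of an equation extends to all dimensions.

**Theorem 3.1 (Existence).** *Let $\kappa\ge1$ and let $\phi:\mathcal X^{\mathcal V_r}\to\mathbb R$ be non-trivial. There exist $\delta>0$ and an equation that is solved by every Gibbs measure $\nu$ of every potential $\psi:\mathcal X^{\mathcal V_r}\to\mathbb R$ with $\|\psi-\phi\|_\infty\le\delta$. If $\nu$ is stationary, the pair $(X,\varepsilon)$ can be chosen stationary.*

A single equation therefore has solutions at a whole interval of temperatures. The next theorem restricts the cases in which non-uniqueness can be avoided.

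**Theorem 3.2 (Obstruction to uniqueness).** *If a Gibbs measure for $\phi$ solves an equation satisfying $(\mathbf U_{\rm loc})$, then $\lambda(\phi)$ is algebraic over the field generated over $\mathbb Q$ by the values of $\gamma^\phi_{\{0\}}$.*

### 3.3. Comparison with other representations

We know of no earlier form of either theorem. The closest results concern the following settings.

**Linear Gaussian fields.** Simultaneous and conditional autoregressions go back to Whittle [19] and Besag [3]. In the plane, a conditional autoregression need not have a finite linear simultaneous representation, because positive trigonometric polynomials need not factor. Theorem 3.2 is a discrete counterpart in which $F$ is arbitrary.

**Causal fields.** Trajectories of probabilistic cellular automata with positive transitions are Gibbs measures for potentials of zero pressure [11]. Section 6 obtains zero pressure without an order on the sites, using the counting argument of the Moore–Myhill Garden of Eden theorem.

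**Finite cyclic systems.** Unique solvability is central to cyclic structural causal models [5]. Ferradini, Gitton and Vilasini [7] relate the product of the kernels to the mean number of solutions. They treat multiple solutions by post-selection, which reweights the noise. In Theorem 3.1 the noise remains i.i.d. Our notion of solution is the one used for econometric models with multiple equilibria [8], and we use the coupling criterion of that theory (Lemma 4.3).

**Finitary codings.** The subcritical Ising model is a finitary factor of an i.i.d. field [2], even with finite expected coding volume and a finite input alphabet [18]. Phase coexistence prevents finitary codings [2], but does not affect Theorem 3.1. An equation satisfying $(\mathbf U)$ yields a finitary coding (Remark 3.2). Corollary 3.1 shows that the converse fails, even at arbitrarily high temperature.

### 3.4. Application to the Ising model

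Let $\mathcal X=\{-1,1\}$ and $\phi_{\beta,h}(x)=\beta x_0\sum_{i=1}^\kappa x_{e_i}+hx_0$, with $\beta>0$.

**Corollary 3.1.** *Every Gibbs measure for $\phi_{\beta,h}$ solves some equation. None solves an equation satisfying $(\mathbf U_{\rm loc})$ in either of the following cases:*

*(a) $\kappa=2$, $h=0$, and $e^{2\beta}$ is transcendental;*

*(b) $\kappa\ge2$, and $e^{2\beta}$ and $e^{2h}$ are algebraically independent over $\mathbb Q$.*

The proof is in Appendix A. Case (a) covers all but countably many $\beta$, including every rational $\beta>0$ by Lindemann's theorem. Case (b) covers almost every $(\beta,h)$.

**Remark 3.1.** Up to a sign convention, the rule proposed in [9] has $h=0$ and $q_\pi=\gamma_{\{0\}}^{\phi_{\beta,0}}$. Let $x$ be the checkerboard configuration. Since the pressure is at most $\kappa\beta+\log2$, the left side of (2.1) has exponential rate at least $-2\kappa\beta-\log2$. The right side has the smaller rate $-2\kappa\beta-\log(2\cosh2\kappa\beta)$. So no Gibbs measure for $\phi_{\beta,0}$ solves this equation.

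**Remark 3.2.** Under $(\mathbf U)$, compactness shows that $X_0$ is almost surely determined by the tables in a finite random cube. Thus $X$ is a finitary factor of a finite-valued i.i.d. field. By [2], this is impossible for a Gibbs measure whose potential has two ergodic Gibbs measures. Hence $(\mathbf U)$ is excluded for $h=0$ and *every* $\beta>\beta_c$, in all dimensions $\kappa\ge2$.

**Remark 3.3.** The preprint [13, Theorem 4.1] shows that for $\kappa=3$ and $h=0$, the partition function per site is not holonomic in $\tanh\beta$ near $0$, and hence not algebraic. Given this result, our proof extends (a) to $\kappa=3$ and $\beta<\beta_c$. We do not settle the remaining parameters, such as the planar critical point. Nor do we treat equations whose solution is unique only among stationary fields.

## 4. Relaxation

Throughout Sections 4 and 5, $\phi$ is fixed and non-trivial.

### 4.1. Intuition

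If the entries of the tables are independent, a pattern $x$ is a solution with probability $\prod_tq_\pi(\theta_tx)$. We first find a kernel for which this product is exponentially larger than the Gibbs weight of *every* pattern. Solutions are then plentiful enough to select one with the prescribed law.

Two difficulties remain. The constraints of neighboring blocks overlap, so we compare them with relaxed constraints that decouple. Also, fully random tables occasionally have no solution, so we reserve a few patterns that are always available as a fallback.

**Lemma 4.1.** *There exist $\ell_0$, $c>0$ and a positive function $q$ on $\mathcal X^{\mathcal V_{\ell_0}}$, with $\sum_{w_0}q(w)=1$, such that for all large cubes $Q$ and all $x$,*
$$S_Q\log q(x)\ge S_Q\phi(x)-p(\phi)|Q|+c|Q|.$$

The proof is in Appendix B. We set $\delta=c/4$.

### 4.2. Notations

Let $\ell\ge\max(\ell_0,2r)$ be a large integer. All estimates below hold once $\ell$ exceeds a threshold depending only on $\phi$. Put
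$$L=\ell^2,\qquad n=L^\kappa,\qquad R=3L.$$

**Tiles.** The *tiles* are the cubes $Q=Lv+[0,L)^\kappa$, $v\in\mathbb Z^\kappa$. We write $Q^\circ=Lv+[\ell,L-\ell)^\kappa$ and $Q^+=Q+\mathcal V_\ell$. Two tiles are *within $j$ steps* if their indices are at distance at most $j$. The *skeleton* is the complement of the union of the $Q^\circ$. It contains each $Q^+\setminus Q^\circ$.

**Spare patterns.** Name two symbols $0$ and $1$. A *domino* is a set $\{u,u+e_1\}$. A pattern on a tile $Q$ is *spare* if it equals $1$ on two dominoes and $0$ elsewhere, the dominoes being at distance more than $3\ell$ from each other and from $Q^c$. The number $M$ of spare patterns satisfies $n^2/4\le M\le n^2$.

A *spare configuration* is any translate of a configuration that is spare on every tile. For $j\in\{\ell,R\}$, let $\Sigma_j$ be the set of restrictions of spare configurations to $\mathcal V_j$. Let $\Delta_j$ be the set of patterns obtained from these by changing the symbol at the origin.

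In a spare configuration, $x_0=1$ if and only if $(x_{e_1},x_{2e_1})=(1,0)$ or $(x_{-e_1},x_{-2e_1})=(1,0)$. A pattern of $\Sigma_j$ is therefore determined by its values on $\mathcal B_j$, and $\Sigma_j\cap\Delta_j=\emptyset$.

Every translate of $\mathcal V_R$ contains two tiles and meets at most $7^\kappa$ tiles, so
$$M^2\le|\Sigma_R|\le nM^{7^\kappa}.$$
We put $N=a|\Sigma_R|=|\Sigma_R\cup\Delta_R|$. Then $\log N=O(\log n)$.

**Weights.** For $w\in\mathcal X^{\mathcal V_\ell}$, let
$$g(w)=\begin{cases}1-1/n&\text{if }w\in\Sigma_\ell,\\ 1/N&\text{if }w\in\Delta_\ell,\\ q(w)&\text{otherwise.}\end{cases}$$
Since $N\ge an$, we have $\sum_{w_0}g(w)\le1$.

### 4.3. Definition

**The equation.** Let $\mathcal Y$ be the set of restrictions of $\Sigma_R$ to $\mathcal B_R$. We write $(y,\sigma)$ for the pattern equal to $y$ on $\mathcal B_R$ and to $\sigma$ at the origin. Let $\pi$ be the law of the following table $f$.

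1. The entries $f(y)$, $y\notin\mathcal Y$, are independent, with any fixed laws satisfying $\mathbb P(f(y)=\sigma)\ge g(y,\sigma)$.
2. Independently, draw $(y^*,\sigma^*)$ uniformly in $\mathcal Y\times\mathcal X=\Sigma_R\cup\Delta_R$, and set $f(y^*)=\sigma^*$. For every other $y\in\mathcal Y$, choose $f(y)$ so that $(y,f(y))\in\Sigma_R$.

This law does not depend on the position of the tiling.

**The relaxed constraints.** For each tile $Q$ and each $t\in Q$, take variables $U_t(z)$, $z\in\mathcal X^{Q^\circ}$, uniform on $[0,1]$, and a uniformly chosen spare pattern $J_t$ on $Q$. All these variables are independent. Let $\Gamma_t$ be the set of patterns $x$ on $t+\mathcal V_R\supset Q$ that satisfy at least one of the following:

- **(A)** $U_t(x_{Q^\circ})\le g(\theta_tx)$;
- **(B)** $\theta_tx\in\Sigma_R$, and $x_Q$ is a spare pattern different from $J_t$.

We shift $\Gamma_t$ and regard it as a subset of $\mathcal X^{\mathcal V_R}$.

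### 4.4. Comparison of the two systems

**Lemma 4.2.** *For every $t$ and every $C\subset\mathcal X^{\mathcal V_R}$,*
$$\mathbb P(G_f\cap C=\emptyset)\le\mathbb P(\Gamma_t\cap C=\emptyset).$$

*Proof.* Put $i=|C\cap\Sigma_R|$, $j=|C\cap\Delta_R|$, $C'=C\setminus(\Sigma_R\cup\Delta_R)$ and $P=\prod_{w\in C'}(1-g(w))$.

The event that $G_f$ misses $C'$ is independent of $(y^*,\sigma^*)$. Its probability is at most
$$\prod_{y\notin\mathcal Y}\Big(1-\sum_{\sigma:(y,\sigma)\in C'}g(y,\sigma)\Big)\le P.$$

On the other side, group the patterns of $C$ according to the variable $U_t(z)$ that they use. All patterns of a group fail (A) with probability $1-\max g\ge\prod(1-g)$, and the groups are independent. So all patterns of $C$ fail (A) with probability at least
$$\prod_{w\in C}(1-g(w))=n^{-i}(1-1/N)^jP.$$

We distinguish three cases.

- If $i=0$, no pattern of $C$ satisfies (B). The graph $G_f$ misses $C$ with probability at most $(1-j/N)P\le(1-1/N)^jP$.
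- If $i=1$, then $G_f$ misses $C$ with probability at most $P/|\Sigma_R|\le P/M^2$. The pattern of $C\cap\Sigma_R$ fails (B) with probability at least $1/M$, independently of $U_t$. As $(1-1/N)^j\ge1/4$, the set $\Gamma_t$ misses $C$ with probability at least $P/(4nM)\ge P/M^2$.
- If $i\ge2$, then $G_f$ always meets $C$. ∎

We use the following form of Hall's marriage theorem.

**Lemma 4.3 (Artstein [1]).** *Let $\mu$ be a law on a finite set $W$ and let $T$ be a random subset of $W$. One can couple $Z\sim\mu$ with $T$ so that $Z\in T$ almost surely if and only if $\mu(C)\le\mathbb P(T\cap C\ne\emptyset)$ for all $C\subset W$.*

If $T$ is a function of other random variables, the coupling extends to them by drawing them conditionally on $T$.

**Lemma 4.4.** *Suppose that $X\sim\nu$ can be coupled with $(\Gamma_t)$ so that, almost surely, $(\theta_tX)_{\mathcal V_R}\in\Gamma_t$ for all $t$. Then $\nu$ solves the equation $\pi$, with a stationary coupling if $\nu$ is stationary.*

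*Proof.* Fix a finite set $\Lambda$. For independent random sets $T_t\subset\mathcal X^{\mathcal V_R}$, let $T$ be the set of $x\in\mathcal X^{\Lambda+\mathcal V_R}$ such that $(\theta_tx)_{\mathcal V_R}\in T_t$ for all $t\in\Lambda$. When $T_t=\Gamma_t$, the marginal of $\nu$ satisfies the condition of Lemma 4.3.

Replace the $\Gamma_t$ by independent copies of $G_f$, one site at a time. Given the sets at the other sites, the event $T\cap C\ne\emptyset$ says that $T_t$ meets a fixed set of patterns. By Lemma 4.2, no replacement decreases its probability. Lemma 4.3 thus gives a coupling of $X$ and $\varepsilon$ that satisfies (1.1) on $\Lambda$.

Let $\Lambda$ increase to $\mathbb Z^\kappa$ and take a subsequential weak limit. It has the right marginals and satisfies (1.1) everywhere. If $\nu$ is stationary, average its translates over growing cubes and take another subsequential limit. ∎

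## 5. Solutions with a prescribed law

Let $\|\psi-\phi\|_\infty\le\delta$, and let $X$ follow a Gibbs measure for $\psi$. The constant $c_1$ of (G1) is chosen uniformly in $\psi$.

### 5.1. Coupling on one tile

Set $m_Q(x)=1$ if $x_Q$ is spare and $x$ vanishes on $Q^+\setminus Q$, and $m_Q(x)=0$ otherwise. Put two patterns on $Q^+$ in the same *class* if they agree on $Q^+\setminus Q^\circ$ and have the same value of $m_Q$. The patterns with $m_Q=1$ form a single class $K^*$, of size $M$. For a class $K$, let $\mu_K$ be the law $\gamma^\psi_{Q^\circ}$ conditioned on $K$.

**Lemma 5.1.** *The law $\mu_{K^*}$ is uniform. For every class $K$ and every $x\in K$,*
$$\mu_K(x)\ge e^{-c_1n}\qquad\text{and}\qquad\prod_{t\in Q}g(\theta_tx)\ge\frac{n^2}{16}\,\mu_K(x).$$

*Proof.* The first inequality follows from (G1).

For $x\in K^*$, each window $t+\mathcal V_r$ meets at most one domino. All patterns of $K^*$ thus have the same energy, and $\mu_{K^*}=1/M\le4/n^2$. Moreover $\prod_{t\in Q}g(\theta_tx)=(1-1/n)^n\ge1/4$. This settles the class $K^*$.

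For an arbitrary $x$, we have $\gamma^\psi_{Q^\circ}(x)\le e^{2\delta n}\gamma^\phi_{Q^\circ}(x)$. Since $|Q\setminus Q^\circ|=o(n)$, Lemma 4.1 and (G2) give
$$\gamma^\psi_{Q^\circ}(x)\le e^{-cn/3}\prod_{t\in Q}q(\theta_tx).\tag{5.1}$$
In particular, $K^*$ has $\gamma^\psi_{Q^\circ}$-probability at most $Me^{-cn/3}\le1/2$. Hence $\mu_K\le2\gamma^\psi_{Q^\circ}$ on every other class.

Call $t\in Q$ a *defect* if $(\theta_tx)_{\mathcal V_\ell}\in\Delta_\ell$. For a defect $t$, the window $t+\mathcal V_\ell$ contains at most three non-zero symbols, and one of them is at $t$ or $t\pm e_1$. Cut $Q$ into $\sqrt n$ cubes of side $\ell$. If one of them contains a defect $t$, then each of its defects has the form $s$ or $s\pm e_1$, with $s\in t+\mathcal V_\ell$ and $x_s\ne0$. So $Q$ has at most $9\sqrt n$ defects.

At the other sites, $g\ge(1-1/n)q$. Therefore
$$\prod_{t\in Q}g(\theta_tx)\ge\tfrac14N^{-9\sqrt n}\prod_{t\in Q}q(\theta_tx).$$
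As $\log N=O(\log n)$, inequality (5.1) shows that this is at least $e^{cn/3-o(n)}\mu_K(x)$ for $K\ne K^*$. ∎

Let $T_K$ be the set of $x\in K$ such that $U_t(x_{Q^\circ})\le g(\theta_tx)$ for all $t\in Q$. Call the tile *good* if $T_K\neq\emptyset$ for every class $K$, and *bad* otherwise. Let $\eta$ be the probability that a tile is bad.

**Lemma 5.2.** *We have $\eta\le e^{-n^2/20}$. For every class $K$, one can couple $Z\sim\mu_K$ with $(U_t)_{t\in Q}$, conditioned on $Q$ being good, so that $Z\in T_K$ almost surely.*

*Proof.* Distinct patterns of $K$ differ on $Q^\circ$, so they belong to $T_K$ independently. By Lemma 5.1, for $C\subset K$,
$$\mathbb P(T_K\cap C=\emptyset)\le\exp\big(-n^2\mu_K(C)/16\big).$$
There are at most $a^{3^\kappa n}$ classes, and the bound on $\eta$ follows.

The events "$Q$ is good" and $T_K\cap C\ne\emptyset$ are both decreasing in the independent variables $U_t(z)$. Harris' inequality gives
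$$\mathbb P(T_K\cap C\ne\emptyset\mid Q\text{ good})\ge1-e^{-n^2\mu_K(C)/16}.$$
If $C\ne K$, then $\mu_K(C)\le v_0:=1-e^{-c_1n}$. The function $v\mapsto1-e^{-n^2v/16}-v$ is concave, vanishes at $0$ and is positive at $v_0$. So the right side is at least $\mu_K(C)$. If $C=K$, the conditional probability equals $1$. Lemma 4.3 applies. ∎

### 5.2. Coupling on the lattice

*Proof of Theorem 3.1.* Let $\mathcal G$ be the σ-field generated by the values of $X$ on the skeleton and by all the $m_Q(X)$. It determines the class $K_Q$ of $X_{Q^+}$. Since $\ell\ge2r$, the $X_{Q^\circ}$ are independent given the skeleton. Given $\mathcal G$, they are therefore independent with laws $\mu_{K_Q}$.

*Step 1: choosing the bad tiles.* We use a domination argument in the spirit of [14]. Let $\xi_Q$ be the indicator that $X_Q$ is spare. By (G1), $\mathbb P(\xi_Q=1\mid X_{Q^c})\ge e^{-c_1n}$. Hence $(\xi_Q)$ stochastically dominates an i.i.d. Bernoulli field with this parameter.

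Put $d=9^\kappa$. For each ordered pair of tiles within four steps, take an independent Bernoulli variable $\zeta_{Q,Q'}$ with parameter $\eta^{1/d}$. Set
$$b_Q=\prod_{Q'}\zeta_{Q,Q'},\qquad b'_{Q'}=\max_Q\zeta_{Q,Q'}.$$
The $b_Q$ are i.i.d. with parameter $\eta$. The $b'_{Q'}$ are i.i.d. with parameter at most $d\eta^{1/d}\le e^{-c_1n}$. We may thus couple these variables with $X$ so that $b'\le\xi$.

If $b_Q=1$, all tiles within four steps of $Q$ then carry spare patterns. Consequently,
$$b_Q=1\ \Longrightarrow\ m_{Q'}(X)=1\text{ for all }Q'\text{ within three steps of }Q.\tag{5.2}$$
Now redraw $b$ from its conditional law given $\mathcal G$. This preserves the law of $b$ and property (5.2), and it makes $b$ conditionally independent of $X$ given $\mathcal G$.

*Step 2: drawing the constraints.* Given $(X,b)$, draw $\omega_Q=(U_t,J_t)_{t\in Q}$ independently over the tiles, as follows.

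If $b_Q=0$, use the coupling of Lemma 5.2 for the class $K_Q$, conditioned on $Z=X_{Q^+}$. Draw the $J_t$ independently. Then (A) holds at every $t\in Q$.

If $b_Q=1$, then $X_Q$ is a uniform spare pattern given $(\mathcal G,b)$. Consider the coupling that draws the $J_t$ independently, and then picks $Z$ uniformly among the spare patterns different from all of them. This is possible because $M>n$, and $Z$ is uniform by symmetry. Use this coupling conditioned on $Z=X_Q$. Independently, draw $(U_t)_{t\in Q}$ conditioned on $Q$ being bad. The set $Q+\mathcal V_R$ is the union of the tiles within three steps of $Q$, so (5.2) shows that (B) holds at every $t\in Q$.

*Step 3: checking their law.* Given $(\mathcal G,b)$, the $\omega_Q$ are independent. Each has its original law conditioned on "good" if $b_Q=0$, and on "bad" if $b_Q=1$. Since $b$ is i.i.d. with parameter $\eta$, the $\omega_Q$ are independent with their original law. Lemma 4.4 concludes the proof. ∎

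## 6. Locally unique equations

The main observation is that local uniqueness constrains the pressure through the support of $\pi$ alone.

**Lemma 6.1.** *Suppose that a Gibbs measure $\nu$ for $\phi$ solves an equation $\pi$ satisfying $(\mathbf U_{\rm loc})$. Let $\mathcal P$ be the set of laws on tables with the same support as $\pi$. Then $q_{\pi'}>0$ for all $\pi'\in\mathcal P$, and:*

*(i) $\gamma_{\{0\}}^{\log q_\pi}=\gamma_{\{0\}}^\phi$;*

*(ii) if $\pi'\in\mathcal P$ and a potential $\psi$ satisfy $\gamma_{\{0\}}^{\log q_{\pi'}}=\gamma_{\{0\}}^\psi$, then $\lambda(\psi)=q_{\pi'}(\mathbf 1)$.*

*Proof.* The law $\nu$ has full support, so (2.1) gives $q_\pi>0$. This property depends only on the support $\mathcal F$ of $\pi$.

For $f\in\mathcal F^Q$, let $\mathcal N(f)$ be the number of patterns on $Q+\mathcal V_R$ that satisfy the equations at the sites of $Q$, with tables $f$. Since $\mathbb P(\varepsilon_Q=f)>0$, we have $\mathcal N(f)\ge1$.

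Let $Q^-=\{t:t+\mathcal V_R\subset Q\}$. Suppose that two distinct such patterns $x,x'$ agree outside $Q^-$. Let $E$ be the event that the equations at the sites outside $Q$ have a solution extending $x$. This event is closed and depends only on $\varepsilon_{Q^c}$. It has positive probability, because it occurs almost surely when $X$ extends $x$.

By independence, $E\cap\{\varepsilon_Q=f\}$ also has positive probability. On this event, the extension of $x$ solves all the equations. It still does after $x$ is replaced by $x'$, because no equation outside $Q$ reads $Q^-$. This contradicts $(\mathbf U_{\rm loc})$. Hence
$$1\le\mathcal N(f)\le a^{|(Q+\mathcal V_R)\setminus Q^-|}=e^{o(|Q|)}.$$
The mean of $\mathcal N$ under $\pi'^{\otimes Q}$ equals $\sum_x\prod_{t\in Q}q_{\pi'}(\theta_tx)$. Therefore
$$p(\log q_{\pi'})=0\qquad\text{for every }\pi'\in\mathcal P.\tag{6.1}$$
Together with (2.2), this proves (ii).

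For (i), combine (2.1) and (G2) to get
$$S_Q\phi(x)-p(\phi)|Q|\le S_Q\log q_\pi(x)+o(|Q|).$$
Integrate against a stationary Gibbs measure $\nu_0$ for $\phi$. By (G3),
$$\mathrm{ent}(\nu_0)+\int\log q_\pi\,d\nu_0\ \ge\ \mathrm{ent}(\nu_0)+\int\phi\,d\nu_0-p(\phi)=0.$$
By (6.1) and (G3), $\nu_0$ is also a Gibbs measure for $\log q_\pi$. It has full support, so the two local conditional laws coincide. ∎

*Proof of Theorem 3.2.* Let $\mathbb K$ be the field generated by the values of $\gamma^\phi_{\{0\}}$. The conditions
$$\pi'\in\mathcal P,\qquad\gamma_{\{0\}}^{\log q_{\pi'}}=\gamma^\phi_{\{0\}}\tag{6.2}$$
form a finite system of polynomial equations and inequalities in $(\pi'(f))_{f\in\mathcal F}$, with coefficients in $\mathbb K$. By Lemma 6.1(i), it has a real solution.

The real numbers that are algebraic over $\mathbb K$ form a real closed field. By the Tarski–Seidenberg transfer principle [4], the system has a solution $\pi'$ in that field. By Lemma 6.1(ii), $\lambda(\phi)=q_{\pi'}(\mathbf 1)$, which is a sum of coordinates of $\pi'$. ∎

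## Appendix A: Proof of Corollary 3.1

The first assertion is Theorem 3.1. For the second, write $u=e^{2\beta}$, $z=e^{2h}$ and $\lambda(u,z)=e^{\kappa\beta+h-p(\beta,h)}$. We use three published results.

- **Onsager [16].** For $\kappa=2$, the function $p(\cdot,0)$ is analytic on $(0,\beta_c)$ and on $(\beta_c,\infty)$, where $e^{2\beta_c}=1+\sqrt2$. On both sides of $\beta_c$, its second derivative is asymptotic to a positive multiple of $\log(1/|\beta-\beta_c|)$.
- **Lee–Yang, and Ott [17].** On $\{\beta>0,\ h>0\}$, the pressure is analytic in each variable. At $h=0$, it is analytic in $\beta\in(0,\beta_c)$.
- **Isakov [12].** For $\kappa\ge2$ and large $\beta$, every derivative of $p(\beta,\cdot)$ has a finite limit as $h\downarrow0$, but $p(\beta,\cdot)$ has no analytic continuation from $h>0$ across $0$.

Much stronger transcendence properties in a non-zero field are proved in [15], but we do not need them.

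Suppose that a Gibbs measure with parameters $(u_0,z_0)$ solves an equation satisfying $(\mathbf U_{\rm loc})$, and take $\mathcal P$ from Lemma 6.1. The Ising conditional probabilities are rational functions of $(u,z)$ over $\mathbb Q$. By quantifier elimination [4], the set
$$A=\big\{(u,z,q_{\pi'}(\mathbf 1)):\ u,z>0,\ \pi'\text{ satisfies (6.2) for }\phi_{\beta,h}\big\}$$
is semialgebraic over $\mathbb Q$, and so is its projection on $(u,z)$.

By Lemma 6.1(ii), $A$ lies in the graph of $\lambda$. It thus has empty interior, and so lies in the zero set of a non-zero polynomial $\Pi$. By Lemma 6.1(i), its projection contains $(u_0,z_0)$.

**Case (b).** By symmetry, assume $z_0>1$. No non-zero rational polynomial vanishes at $(u_0,z_0)$, so the projection of $A$ contains a neighborhood of this point. On this neighborhood,
$$\Pi(u,z,\lambda(u,z))=0.$$
Analyticity, applied in one variable and then in the other, extends the identity to all $u,z>1$.

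Choose a large $u$ with $\Pi(u,\cdot,\cdot)\not\equiv0$. Then $\lambda(u,\cdot)$ is algebraic, and it is continuous and positive at $z=1$. By Puiseux's theorem, $p(\beta,h)$ is a convergent power series in some $h^{1/j}$ for small $h>0$. All its derivatives stay bounded as $h\downarrow0$, so only integer powers of $h$ occur. This gives an analytic continuation across $0$, contradicting Isakov's theorem.

**Case (a).** Repeat the argument with $z=1$ fixed. Since $u_0$ is transcendental, $\lambda(\cdot,1)$ satisfies a non-zero polynomial equation near $u_0$, and $u_0\ne1+\sqrt2$. By analyticity, the equation persists up to the critical point.

On that side of $\beta_c$, the pressure is then a convergent power series in some $|\beta-\beta_c|^{1/j}$. Its second derivative either vanishes or is asymptotic to a multiple of a power of $|\beta-\beta_c|$. This contradicts the logarithmic divergence. ∎

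## Appendix B: Proof of Lemma 4.1

A *kernel at $t$* is a positive local function that sums to one over $x_t$.

*Step 1: a finite law.* Let $\mu$ be a positive law on $\mathcal X^D$, with $D$ finite, that is not a product law. We claim that there are kernels $k_t$ on $\mathcal X^D$ such that
$$\prod_{t\in D}k_t(z)>\mu(z)\qquad\text{for all }z.$$

Some coordinate $u$ is not independent of the others. Choose $z^*$ with $\mu(z^*_u)\ne\mu(z^*_u\mid z^*_{D\setminus\{u\}})$. Fix two orders on $D$, one starting with $u$ and one ending with $u$.

For any positive law $\mu'$, the chain rule in these two orders gives $\mu'=\prod_tk^1_t=\prod_tk^2_t$. Put $k_t=(k_t^1+k_t^2)/2$. By the arithmetic–geometric mean inequality, $\prod_tk_t\ge\mu'$. When $\mu'=\mu$, the inequality is strict at $z^*$.

Now take $\mu'=(1+s)\mu$ away from $z^*$, with the remaining mass at $z^*$. For small $s>0$, the claim holds at $z^*$ by continuity. It holds elsewhere because $\mu'>\mu$ there.

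*Step 2: a small cube.* Take $D=\mathcal V_{2r}$. Since $\phi$ is non-trivial, $\gamma_D^\phi$ is not a product law for any boundary condition. Only finitely many boundary conditions matter. Step 1 thus gives $c_0>0$ and kernels $k_t$, $t\in D$, depending only on the sites of $\mathcal V_{4r}$, such that
$$\prod_{t\in D}k_t\ge e^{c_0}\gamma_D^\phi.$$

*Step 3: a large cube.* Let $P$ be a cube tiled by translates of $\mathcal V_{4r}$, and let $D_i$ be the translates of $D$ at their centers. Under $\gamma^\phi_P$, the patterns on the $D_i$ are conditionally independent given the other sites, with laws $\gamma^\phi_{D_i}$.

Use the chain rule for the marginal on $P\setminus\bigcup_iD_i$, and Step 2 on each $D_i$. With $3c=c_0/|\mathcal V_{4r}|$, this gives kernels $k_u$, $u\in P$, such that $\prod_uk_u\ge e^{3c|P|}\gamma_P^\phi$. By (G2), we can fix $P$ so large that
$$\sum_{u\in P}\log k_u(x)\ge S_P\phi(x)-p(\phi)|P|+2c|P|\qquad\text{for all }x.$$

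*Step 4: averaging.* Set
$$q(x)=|P|^{-1}\sum_{u\in P}k_u(\theta_{-u}x).$$
This is a kernel at the origin. By concavity of the logarithm,
$$\begin{aligned}S_Q\log q(x)&\ge\frac1{|P|}\sum_{t\in Q}\sum_{u\in P}\log k_u(\theta_{t-u}x)\\&=\frac1{|P|}\sum_{s\in Q}\sum_{u\in P}\log k_u(\theta_sx)+o(|Q|)\\&\ge S_Q\phi(x)-p(\phi)|Q|+2c|Q|+o(|Q|).\end{aligned}$$
This proves the lemma. ∎
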